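\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks[1]

\title{Optimal Freshness in Web Page Crawling\\ without Change Rates or Timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each visit by a web crawler returns one bit: whether the page differs from the cached copy. Avrachenkov, Patil, and Thoppe \cite{APT20} showed that, for a page with Poisson changes, these bits determine the change rate even if the times of the visits are thrown away. We ask whether the bits alone are enough to crawl optimally when the changes follow no model at all.

They are. We give a crawler that raises the rate of a page by a fixed amount whenever the page reports ``changed'' and then ``unchanged''. For arbitrary change times, its regret over a horizon $T$, against the best Poisson crawling rates in hindsight, is $O(\sqrt{T\log T})$. Up to the logarithm, this cannot be improved by any crawler that revises its Poisson rates after each visit, whatever use it makes of the timestamps. A clock does help with scheduling, though. Skipping a few closely spaced visits lowers the regret to $O(T^{1/3}\log^{2/3}T)$, and the exponent $1/3$ is optimal over all schedules that respect the bandwidth.
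\end{abstract}

\section{Introduction}

A search engine answers queries from stored copies of web pages, and a crawler revisits the pages to keep these copies current. Since bandwidth is limited, the crawler must decide how often each page deserves a visit. The usual criterion, which goes back to Cho and Garcia-Molina \cite{CG03a}, is the importance-weighted fraction of time for which the copies are fresh.

The standard solution has two stages. Each page is assumed to change according to a Poisson process, and its change rate is estimated from the crawl history \cite{CG03b}. The estimates are then passed to an optimiser, such as the algorithm of Azar et al.\ \cite{Azar18}, which returns the best Poisson crawling rates. Upadhyay et al.\ \cite{Upad20} proved that a scheme of this kind has regret $O(\sqrt T)$ if the change rates lie in a known interval. Other objectives and side information have been studied under the same Poisson assumption \cite{Kolo19,Busa25}.

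Much less is known without that assumption. Li, Cline, and Loguinov computed staleness for non-Poisson pages \cite{LCL15a} and estimated the update distribution of a renewal page from timed samples \cite{LCL15b}. Kolobov, Bubeck, and Zimmert \cite{KBZ20} obtained regret $O(T^{2/3})$ in a related adversarial model, using specially timed probes.

Our starting point is an observation of Avrachenkov, Patil, and Thoppe \cite{APT20,APT22}. Their Law of Large Numbers (LLN) and Stochastic Approximation (SA) estimators see only the crawling rate and the string of change indicators. They never use the lengths of the intervals between crawls. Even so, in experiments they are about as accurate as the Maximum Likelihood Estimator (MLE), which does. One may suspect that this is special to the Poisson model, where the indicators are independent and there is a single number to learn. This leads to our question: \emph{if pages change in an arbitrary way, can one still crawl optimally from the indicators alone, and what would a clock add?}

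We answer both parts up to logarithmic factors. First, we give a crawler that looks only at pairs of consecutive indicators and has regret $O(\sqrt{T\log T})$ for every sequence of changes. Second, we show that every crawler which keeps its rates constant between crawls has worst-case regret $\Omega(\sqrt T)$, even with timestamps. Third, we show that a clock, when used to space out the crawls, brings the optimal exponent down from $1/2$ to $1/3$.

Section~\ref{sec:setup} gives the model, the two crawlers, and a summary of the results. Section~\ref{sec:upper} analyses the crawlers and compares them with earlier schemes. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Setup, Goal, and Key Contributions}
\label{sec:setup}

\noindent\textbf{Setup}: There are $N\ge2$ pages with importances $w_1\ge\dots\ge w_N>0$, a bandwidth $B$, and a horizon $T$ with $BT\ge1$. Page $i$ changes at the times in a set $C_i\subset[0,T]$, which is a finite union of points and closed intervals. An interval models a spell of incessant change. The sets $C_i$ are arbitrary, fixed in advance, and unknown to the crawler. Random change processes that do not react to the crawler are covered by conditioning on them.

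The cache starts empty. If page $i$ is crawled at times $t_1<t_2<\cdots$, the crawler observes $I_1=1$ and
\[
I_k=\ind{C_i\cap(t_{k-1},t_k]\neq\emptyset},\qquad k\ge2.
\]
A \emph{version} of page $i$ is a connected component $(u,v)$ of $(0,T)\setminus C_i$. The page is \emph{fresh} at time $t$ if $t$ lies in a version $(u,v)$ and the page was crawled during $[u,t]$. As in \cite{APT20}, a crawler is judged by
\[
U=\E\bigg[\frac1T\int_0^T\sum_{i=1}^N w_i\,\ind{\text{page $i$ is fresh at } t}\,dt\bigg].
\]

Let $M$ be the total number of crawls in $[0,T]$. A crawler is \emph{admissible} if, for all change sets,
\begin{equation}\label{eq:adm}
\E[M]\le BT\qquad\text{and}\qquad \E[M^2]\le4(BT)^2 .
\end{equation}
The second condition prevents the crawler from staking its expected budget on rare runs. Any schedule with at most $BT$ crawls is admissible. So is any crawler whose total crawling rate never exceeds $B$.

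A \emph{Poisson crawler} is an admissible crawler that chooses rates $p_1,\dots,p_N$ at time $0$ and after each crawl, and crawls at these Poisson rates until the next crawl occurs. Its choices may be randomised and may depend on the whole past, including the timestamps. For example, feeding running LLN, SA, or MLE estimates to the algorithm of \cite{Azar18} gives a Poisson crawler.

\medskip
\noindent\textbf{Goal}: Crawling at constant Poisson rates $q=(q_1,\dots,q_N)$ yields
\begin{equation}\label{eq:Uq}
U(q)=\frac1T\sum_{i=1}^N w_i\sum_{\text{versions }(u,v)\text{ of }i}\ \int_u^v\big(1-e^{-q_i(t-u)}\big)\,dt .
\end{equation}
Let $U^*=\max\{U(q):q\ge0,\ \sum_iq_i\le B\}$. This is the optimum sought in \cite{APT20}, except that the rates may now be chosen with knowledge of all the change times. For Poisson pages with change rates $\Delta_i$, the mean of $U(q)$ tends, as $T\to\infty$, to the objective $\sum_iw_iq_i/(q_i+\Delta_i)$ of \cite{Azar18}. We want the \emph{gap} $U^*-U$ to be small for all change sets. The \emph{regret} is $T(U^*-U)$.

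\medskip
\noindent\textbf{Key Contributions}: Define
\[
W=\sum_iw_i,\qquad H=\Big(\sum_i\sqrt{w_i}\Big)^2,\qquad \pi_i=\sqrt{w_i/H},\qquad n=BTW/H .
\]
Then $\sum_i\pi_i=1$. Also $H\le NW$, so $n$ is at least $BT/N$, the budgeted number of crawls per page. We call the $k$-th crawl of a page a \emph{confirmation} if $(I_{k-1},I_k)=(1,0)$. Our two crawlers are as follows.

\begin{itemize}
\item \emph{Two-Bit Crawler}: Fix $\varepsilon\in(0,1/2)$ and let $m_i=\varepsilon B\pi_i$. Page $i$ is crawled at rate $p_i=x_i+m_i$, where initially $x_i=(1-\varepsilon)B\pi_i$. Each confirmation of page $i$ triggers an \emph{update} in two steps:
\begin{align}
x_i&\leftarrow x_i+2m_i,\label{eq:inc}\\
x_j&\leftarrow \frac{x_j}{1+\lambda x_j/\pi_j}\qquad\text{for all }j.\label{eq:dec}
\end{align}
Here $\lambda>0$ is the unique value that restores $\sum_jx_j=(1-\varepsilon)B$. Thus $\sum_jp_j=B$ at all times.

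\item \emph{Resting Crawler}: Fix $\varepsilon\in(0,1/32]$, and let $B'=B/(1-2\varepsilon)$ and $\beta=-\log(1-16\varepsilon)$. Define the rates and the update as above, with $B'$ in place of $B$. The points generated at rate $p_i$ are now only \emph{proposals}, and each gets a fair coin toss. If $s<t$ are consecutive proposals for page $i$, both show tails, and $\int_s^tp_i<\beta$, then the proposal at $t$ is skipped. All other proposals are carried out. A confirmation triggers an update only if it and the preceding proposal for that page both show heads.
\end{itemize}

The Two-Bit Crawler is a Poisson crawler that never reads a clock. Its state is one number and one bit per page. Our results are the following.
\begin{enumerate}
\item For $n\ge4$, the Two-Bit Crawler has gap at most $2W\sqrt{(\log n)/n}$ (Theorem~\ref{thm:twobit}).
\item The Resting Crawler has gap $O\big(W((\log n)/n)^{2/3}\big)$ (Theorem~\ref{thm:rest}).
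\item Every Poisson crawler has worst-case gap $\Omega((BT)^{-1/2})$. For the worst choice of importances, the bound is $\Omega(W\sqrt{N/(BT)})$ (Theorem~\ref{thm:lowP}).
\item Every admissible crawler has worst-case gap $\Omega((BT)^{-2/3})$ (Theorem~\ref{thm:lowA}).
\end{enumerate}

\section{Crawling without a Change Model}
\label{sec:upper}

We analyse the two crawlers in turn, and then compare them with the schemes in the literature.

\subsection{Two-Bit Crawler}

We first explain why confirmations are the right thing to count. Almost surely, a confirmation is exactly a second crawl within a version. At a constant rate $p$, a version of length $L$ is fresh for an expected time $L-(1-e^{-pL})/p$, and
\[
p^2\,\frac{d}{dp}\Big(L-\frac{1-e^{-pL}}p\Big)=1-(1+pL)e^{-pL}.
\]
The right side is the probability that the version is crawled at least twice. So the number of confirmations, divided by $p^2$, is an unbiased estimate of the marginal value of bandwidth for that page, whatever its change times are.

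The number of detected changes does not carry this information. Take a page that changes incessantly on $[0,T/2]$ and never afterwards. About half of its indicators are ones, as for a Poisson page with $\Delta=p$. Yet extra bandwidth is almost worthless for it, and accordingly it gives at most one confirmation.

\begin{theorem}\label{thm:twobit}
The Two-Bit Crawler satisfies the following for all change sets.
\begin{enumerate}
\item For every $q\ge0$ with $\sum_iq_i\le(1-2\varepsilon)B$,
\[
U\ge U(q)-\frac{H\log(1/\varepsilon)}{2\varepsilon BT}.
\]
\item If $n\ge4$ and $\varepsilon=\frac12\sqrt{(\log n)/n}$, then $U^*-U\le2W\sqrt{(\log n)/n}$.
\end{enumerate}
\end{theorem}

Statement (1) says that the regret against slightly cheaper rates stays bounded for all time. The proof needs three lemmas. The first is deterministic.

\begin{lemma}\label{lem:pot}
Let $q\ge0$ and $\sum_iq_i\le(1-2\varepsilon)B$. For every finite sequence of updates,
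\[
\sum_{\text{updates}}w_i\,\frac{q_i-p_i}{p_i^2}\le\frac{H\log(1/\varepsilon)}{2\varepsilon B},
\]
where $i$ is the page that triggers the update and $p_i$ is its rate just before the update.
\end{lemma}

\begin{proof}
Let $z_j=q_j+m_j$, so that $\sum_jz_j\le(1-\varepsilon)B$. Define
\[
\Phi(x)=\frac{H}{2\varepsilon B}\sum_j\pi_j\Big(\frac{z_j}{x_j}-1-\log\frac{z_j}{x_j}\Big)\ge0 .
\]
Initially, $\sum_j\pi_jz_j/x_j\le1$ and $z_j/x_j\ge\varepsilon$. Hence $\Phi$ starts at no more than $H\log(1/\varepsilon)/(2\varepsilon B)$. It therefore suffices to show that the decrease of $\Phi$ at each update is at least $w_i(q_i-p_i)/p_i^2$.

Step \eqref{eq:inc} moves $x_i$ from $p_i-m_i$ to $p_i+m_i$. Note that $H\pi_i/(2\varepsilon B)=w_i/(2m_i)$. The trapezoidal bound for the convex function $1/y$ gives $\log\frac{p_i+m_i}{p_i-m_i}\le\frac{2m_ip_i}{p_i^2-m_i^2}$. So the decrease of $\Phi$ in this step is
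\[
\frac{w_i}{2m_i}\Big(\frac{2m_iz_i}{p_i^2-m_i^2}-\log\frac{p_i+m_i}{p_i-m_i}\Big)
\ge w_i\Big(\frac{q_i}{p_i^2-m_i^2}-\frac1{p_i+m_i}\Big)
\ge w_i\,\frac{q_i-p_i}{p_i^2}.
\]

In step \eqref{eq:dec}, let $\lambda$ grow from $0$ to its final value, and write $x_j(\lambda)$ for the result. Then $1/x_j(\lambda)$ has derivative $1/\pi_j$, and $\sum_jx_j(\lambda)\ge(1-\varepsilon)B$ throughout. Consequently,
\[
\frac{d}{d\lambda}\Phi(x(\lambda))=\frac H{2\varepsilon B}\sum_j\big(z_j-x_j(\lambda)\big)\le0 .
\]
So this step does not increase $\Phi$.
\end{proof}

Next we connect the sum in Lemma~\ref{lem:pot} to freshness. The difficulty is that a version can be very long, and the rates keep moving while it lasts. Two features of the rule resolve this. The first crawl of a version changes no rate, and the rate of a page can only fall between its own updates.

The next two lemmas hold for both crawlers; for the Two-Bit Crawler, ``proposal'' simply means ``crawl''. Let $p_j(t)$ be the rate in force just before time $t$, with no updates made after $T$. We construct the run from independent unit-rate Poisson processes $\xi_1,\dots,\xi_N$ on $(0,\infty)^2$, whose points carry independent fair coins. A point $(t,y)$ of $\xi_j$ is a proposal for page $j$ if $y\le p_j(t)$. Fix a page $i$. Let $\cG_t$ be generated by $\xi_i$ up to time $t$, together with the whole of $\xi_j$ for every $j\ne i$.

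\begin{lemma}\label{lem:dec}
Let $s$ be a bounded $\{\cG_t\}$-stopping time. For $t>s$, let $r(t)$ be the rate that page $i$ would have if all points of $\xi_i$ after time $s$ were deleted. Then the following hold.
\begin{enumerate}
\item The function $r$ is $\cG_s$-measurable, non-increasing, and at least $m_i$.
\item Given $\cG_s$, the times of the points of $\xi_i$ under the graph of $r$ form a Poisson process of intensity $r$, with independent fair coins.
\item Up to and including the first update triggered by page $i$ after $s$, we have $p_i=r$, and these points are the proposals for page $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The modified run is determined by $\cG_s$. In it, $x_i$ is affected after time $s$ only by step \eqref{eq:dec}. This gives (1). Statement (2) is the strong Markov property of $\xi_i$. Finally, a proposal for page $i$ that triggers no update has no effect on any rate, or on the indicators and skips of any other page. So the two runs have the same rates until page $i$ triggers an update, which gives (3).
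\end{proof}

\begin{lemma}\label{lem:ver}
Let $(u,v)$ be a version of page $i$, and let $\sigma_1<\sigma_2$ be the first two proposals for page $i$ after $u$. For $q_i\ge0$, set
\[
X=\ind{\sigma_2<v}\,\frac{q_i-p_i(\sigma_2)}{p_i(\sigma_2)^2}.
\]
Then
\[
\E[\min(\sigma_1,v)-u]-\int_u^ve^{-q_i(t-u)}\,dt\le\E[X].
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dec} with $s=u$, and let $R(t)=\int_u^tr$. If $\sigma_1<v$, then $\sigma_1$ is either skipped or returns the indicator $1$, so it triggers no update. Therefore, given $\cG_u$ and for $t\in(u,v)$, the event $\{\sigma_1>t\}$ has probability $e^{-R(t)}$, and $\sigma_2$ has density $r(t)R(t)e^{-R(t)}$. Moreover, $p_i(\sigma_2)=r(\sigma_2)$ on $\{\sigma_2<v\}$.

Since $r$ is non-increasing, $t-u\le R(t)/r(t)$. Using $1-e^{-y}\le y$, we get
\[
e^{-R(t)}-e^{-q_i(t-u)}\le e^{-R(t)}\big(q_i(t-u)-R(t)\big)\le r(t)R(t)e^{-R(t)}\,\frac{q_i-r(t)}{r(t)^2}.
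\]
Now integrate over $(u,v)$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twobit}]
The left side in Lemma~\ref{lem:ver} is the expected stale time of the crawler during the version, minus that of the constant rate $q_i$. Multiply by $w_i$ and sum over all versions of all pages. The left sides add up to $T(U(q)-U)$. Updates occur exactly at the second crawls of versions, so the terms $w_iX$ add up to the sum in Lemma~\ref{lem:pot}. This proves Statement (1).

The function $U(\cdot)$ in \eqref{eq:Uq} is concave and vanishes at $0$. If $q^*$ attains $U^*$, it follows that $U((1-2\varepsilon)q^*)\ge(1-2\varepsilon)U^*\ge U^*-2\varepsilon W$. Thus
\[
U^*-U\le W\Big(2\varepsilon+\frac{\log(1/\varepsilon)}{2\varepsilon n}\Big).
\]
For $n\ge4$, the stated $\varepsilon$ lies in $[1/n,1/2)$. Each term in the bracket is then at most $\sqrt{(\log n)/n}$, which proves Statement (2).
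\end{proof}

\subsection{Resting Crawler}

The term $2\varepsilon W$ above arises because the Two-Bit Crawler needs slightly more bandwidth than the rates it competes with. A clock lets us recover this bandwidth cheaply. The Resting Crawler skips a fraction of order $\beta$ of its proposals. But a version suffers only if it begins between two proposals that are close together, and this has probability of order $\beta^2$. The coins protect the feedback, which for a fast-changing page comes almost entirely from close pairs of crawls.

\begin{theorem}\label{thm:rest}
Suppose that $BT\ge4N$.
\begin{enumerate}
\item The Resting Crawler is admissible.
\item For all change sets,
\[
U^*-U\le W\Big(400\,\varepsilon^2+\frac{2\log(1/\varepsilon)}{\varepsilon n}\Big).
\]
In particular, $\varepsilon=\frac1{32}((\log n)/n)^{1/3}$ gives $U^*-U=O\big(W((\log n)/n)^{2/3}\big)$, with an absolute implied constant.
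\end{enumerate}
\end{theorem}

\begin{proof}
For a fixed page $i$, let $s_1<s_2<\cdots$ be its proposals and put $s_0=0$. On $\{s_k<T\}$, let $r_k$ be the function given by Lemma~\ref{lem:dec} at time $s_k$.

We begin with Statement (1). Suppose that $k\ge1$, that $s_k<T$, and that $s_k$ shows tails. Let $\Lambda=\int_{s_k}^Tr_k$. Given $\cG_{s_k}$, the probability that $s_{k+1}\le T$ and $s_{k+1}$ is skipped equals
\[
\tfrac12\big(1-e^{-\min(\beta,\Lambda)}\big)\ge\tfrac12(1-e^{-\beta})(1-e^{-\Lambda})=8\varepsilon\,\Pr\{s_{k+1}\le T\mid\cG_{s_k}\}.
\]
The proposals for all pages together form a Poisson process of rate $B'$, so on average $B'T/2$ of those in $[0,T]$ show tails. All but at most $N$ of these are followed in $[0,T]$ by another proposal for the same page. Hence the expected number of skips is at least $8\varepsilon(B'T/2-N)\ge2\varepsilon B'T$. This gives $\E[M]\le(1-2\varepsilon)B'T=BT$. Also, $B'\le16B/15$, so $\E[M^2]\le B'T+(B'T)^2\le4(BT)^2$.

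We turn to Statement (2). Fix a version $(u,v)$ of page $i$, let $L=v-u$, and use the notation of Lemma~\ref{lem:ver}. Let $D$ be the event that $\sigma_1<v$ and $\sigma_1$ is skipped. We claim that
\begin{equation}\label{eq:D}
\Pr\{D\}\le\beta^2/4 .
\end{equation}
Let $D'$ be the event that page $i$ has a proposal before $u$, and that the last such proposal $s$ shows tails and satisfies $\int_s^up_i<\beta$. On $\{s_k<u\}$, put $\Lambda_k=\int_{s_k}^ur_k$. A proposal that shows tails triggers no update. So Lemma~\ref{lem:dec} gives, on this event,
\[
\Pr\{D',\ s_{k+1}<u\le s_{k+2}\mid\cG_{s_k}\}=\tfrac12\min(\beta,\Lambda_k)\,e^{-\Lambda_k}\le\tfrac\beta2\Pr\{s_{k+1}\ge u\mid\cG_{s_k}\}.
\]
The events $\{s_k<u\le s_{k+1}\}$, $k\ge0$, are disjoint. Taking expectations and summing, we obtain $\Pr\{D'\}\le\beta/2$. Next, $D$ requires the event $D'\in\cG_u$. It also requires that $\sigma_1$ shows tails and that $\int_u^{\sigma_1}p_i<\beta$. Given $\cG_u$, the latter has probability $(1-e^{-\beta})/2\le\beta/2$. This proves \eqref{eq:D}.

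Now let $q$ attain $U^*$. Let $\widetilde X$ be the sum of $(q_i-p_i)/p_i^2$ over the updates that page $i$ triggers during $(u,v)$. Let $J$ be the indicator that $\sigma_1$ and $\sigma_2$ both show heads. By Lemma~\ref{lem:dec}, $\E[JX]=\E[X]/4$.

Outside $D$, only $\sigma_2$ can trigger an update in this version, and $\widetilde X=JX$. On $D$, we have $J=0$, and $-\widetilde X$ is at most the sum of $1/p_i(t)$ over the proposals $t\in(\sigma_1,v)$ that show heads. Such proposals have intensity $p_i(t)/2$. So this sum has mean at most $L/2$ given $\cG_{\sigma_1}$. As $D\in\cG_{\sigma_1}$, we conclude that
\[
\E[\widetilde X]\ge\tfrac14\E[X]-\tfrac12L\Pr\{D\}.
\]

The time $S$ for which the page is stale during the version is at most $\min(\sigma_1,v)-u+L\,\ind{D}$. Combining this with Lemma~\ref{lem:ver} and \eqref{eq:D} yields
\[
\E[S]-\int_u^ve^{-q_i(t-u)}\,dt\le4\,\E[\widetilde X]+3L\Pr\{D\}\le4\,\E[\widetilde X]+\tfrac34\beta^2L .
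\]
Multiply by $w_i$ and sum over all versions of all pages. Since $\sum_iq_i\le B=(1-2\varepsilon)B'$, Lemma~\ref{lem:pot} applies with $B'$ in place of $B$. Therefore
\[
T(U^*-U)\le\frac{2H\log(1/\varepsilon)}{\varepsilon B'}+\tfrac34\beta^2WT .
\]
Finally, $B'\ge B$, and $16\varepsilon\le1/2$ implies $\beta\le(32\log2)\,\varepsilon<23\varepsilon$. Statement (2) follows.
\end{proof}

\subsection{Comparison with Existing Schemes}

The LLN and SA estimators of \cite{APT20,APT22} are built on the mean of the indicators. For a Poisson page, the indicators are independent, so their mean determines the frequency of confirmations. In general it does not, and the Two-Bit Crawler measures that frequency directly. It uses the same data as those estimators and also replaces the optimisation stage. The only costly part of an update is the monotone scalar equation for $\lambda$, which takes $O(N)$ operations per bisection step.

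The closest guarantee against our benchmark is that of Upadhyay et al.\ \cite{Upad20}. Their explore-then-commit scheme has regret $O(\sqrt T)$ for Poisson pages with change rates in a known interval $[\Delta_{\min},\Delta_{\max}]$. Its constant contains the factor $e^{\Delta_{\max}N/B}/\Delta_{\min}$, and its exploration phase uses evenly timed crawls. Theorem~\ref{thm:twobit} removes the model, this factor, and the clock, at the price of $\sqrt{\log T}$. Theorem~\ref{thm:rest} keeps a clock and lowers the exponent to $1/3$, again for arbitrary pages.

The closest method is that of Kolobov, Bubeck, and Zimmert \cite{KBZ20}, who apply mirror descent with a logarithmic barrier to the crawling rates. Our potential $\Phi$ is a Bregman divergence of a weighted form of that barrier, and \eqref{eq:dec} is the associated projection. Their $O(T^{2/3})$ bound allows general staleness costs and is measured against periodic schedules. It assumes a minimum rate, extra probes, and a reset of all pages in each round. Their result and ours therefore do not imply each other. The new ingredients here are the use of confirmations as gradients, Lemma~\ref{lem:ver}, which makes probes and resets unnecessary, and the resting rule.

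The dependence of freshness on the age of the current version, as in \eqref{eq:Uq}, is known \cite{LCL15a}. Reading the value of further sampling from the number of items seen repeatedly is in the spirit of Good--Turing estimation \cite{Good53}.

\section{Lower Bounds}
\label{sec:lower}

We now show that neither exponent can be improved. In both proofs we rescale time so that $B=1$, and we draw the change sets at random. A lower bound on the average gap then holds for some realisation. The arguments adapt two familiar ideas from online learning: a hidden rewarding stretch, as in apple tasting \cite{HLL00}, and information that must be paid for, as in partial monitoring \cite{CLS06}. The additional difficulty here is that a crawler can beat the benchmark by timing its crawls, and this gain must be controlled.

Intervals of incessant change are only a convenience. Replace each by a finite grid that contains its endpoints. This cannot lower $U^*$. As the mesh tends to $0$, the finitely many indicators seen by a given crawler are eventually unchanged, almost surely, so its freshness converges. The bounds thus also hold for the supremum of the gap over finite change sets.

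\subsection{Poisson Crawlers}

\begin{theorem}\label{thm:lowP}
Suppose that $BT\ge\max\{16w_1/w_N,\ H/w_1\}$. For every Poisson crawler, there are change sets such that
\[
U^*-U\ge10^{-4}\sum_{i=2}^N\sqrt{\frac{w_1w_i}{BT}}-\frac{3w_1}{BT}.
\]
\end{theorem}

For fixed importances, this matches Theorem~\ref{thm:twobit} up to a factor of order $\sqrt{\log(BT)}$. If $w_1=W/2$ and the other importances are equal, then $BT\ge16N$ suffices and the sum equals $\frac W2\sqrt{(N-1)/(BT)}$. So the worst-case dependence on $N$ matches as well.

\begin{proof}
Let page $1$ change according to a Poisson process of rate $1$, independently of the other pages. Let $Y$ be the total number of crawls of pages $2,\dots,N$. We first show that each of these crawls has a fixed cost:
\begin{equation}\label{eq:cost}
\E[\text{time for which page $1$ is fresh}]\le\frac T2+2-\frac{\E[Y]}{144}.
\end{equation}

Let $s_0=0$, and let $s_1<s_2<\cdots$ now denote the times of all crawls. Let $\nu_k$ be the total rate chosen at $s_k$, and let $\tau_k=s_{k+1}-s_k$. The last waiting time $\tau_M$ is allowed to run past $T$. All sums over $k$ below are over $0\le k\le M$. Let $\cF_k$ contain $C_2,\dots,C_N$ and everything that the crawler has seen or chosen up to and including time $s_k$. Then $\{k\le M\}\in\cF_k$. Given $\cF_k$, the time $\tau_k$ is exponential with rate $\nu_k$ and is independent of which page is crawled next.

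Let $\phi_k$ be the probability, given $\cF_k$, that page $1$ is fresh at $s_k$. Its fresh time in $(s_k,s_{k+1})$ has conditional mean at most $\phi_k/(1+\nu_k)$. Put $\rho_k=\max(\nu_k,1/4)$. On $\{k\le M\}$,
\[
\E[\min(\tau_k,T-s_k)\mid\cF_k]\ge\Pr\{k<M\mid\cF_k\}/\rho_k .
\]
Summing over $k$ and using $1/\rho_M\le4$, we get $\E\sum_k1/\rho_k\le T+4$. Also, $\E[M+1]\le T+1$. Hence the left side of \eqref{eq:cost} is at most
\begin{equation}\label{eq:ek}
\frac T2+\frac54-\E\sum_ke_k,\qquad\text{where } e_k=\Big(\frac14+\frac1{4\rho_k}-\frac1{1+\nu_k}\Big)+\frac{1-\phi_k}{1+\nu_k}.
\end{equation}
The bracket is positive if $\nu_k<1/4$. Otherwise it equals $(\nu_k-1)^2/(4\nu_k(1+\nu_k))$, which is at least $1/24$ if $\nu_k>2$. In all cases,
\[
e_k\ge\tfrac1{48}\big(\ind{\nu_k>2}+1-\phi_k\big).
\]

Let $J_k$ be the indicator that the crawl at $s_{k+1}$ is not of page $1$, with $J_k=0$ if $\nu_k=0$. If $\nu_k\le2$, then $\E[J_k\mid\cF_k]\le3\,\E[J_k(1-e^{-\tau_k})\mid\cF_k]$. For $k<M$, we have $J_k(1-e^{-\tau_k})\le1-\phi_{k+1}$, because $J_k=1$ implies $\phi_{k+1}=\phi_ke^{-\tau_k}$. Therefore
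\[
\E[Y]\le\E\sum_k\ind{\nu_k>2}+3\,\E\sum_k(1-\phi_k)+3\le144\,\E\sum_ke_k+3 .
\]
Together with \eqref{eq:ek}, this proves \eqref{eq:cost}.

We now define the other pages. For $i\ge2$, let $g_i=\sqrt{w_1w_iT}$ and $K_i=\lfloor g_i/(4w_1)\rfloor$. By assumption, $K_i\ge1$. Divide $[0,T]$ into $K_i$ blocks of length $\ell_i=T/K_i$, and note that
\[
w_i\ell_i\ge4g_i\qquad\text{and}\qquad w_1K_i\ge g_i/8 .
\]
Independently, each page $i\ge2$ is \emph{active} with probability $\alpha=1/5000$. An inactive page has $C_i=[0,T]$. For an active page, the interior of one uniformly chosen block is removed from $[0,T]$.

To bound $U^*$ from below, give each active page the rate $q_i=\sqrt{w_i/(w_1T)}$. These rates sum to some $Q\le\sqrt{H/(w_1T)}\le1$. Give page $1$ the rate $1-Q$. In expectation, an active page is then fresh for time at least $\ell_i-1/q_i$, and page $1$ for time at least $(1-Q)T/2-1$. Since $w_i/q_i=w_1q_iT=g_i$,
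\[
T\,\E[U^*]\ge w_1\Big(\frac T2-1\Big)+\alpha\sum_{i\ge2}\Big(w_i\ell_i-\frac32g_i\Big).
\]

Let $y_i$ be the expected number of crawls of page $i$, given that it is inactive. Then $\E[Y]\ge(1-\alpha)\sum_{i\ge2}y_i$. With all other randomness shared, the runs with page $i$ active and inactive agree until page $i$ is crawled in the chosen block. So, given that page $i$ is active, such a crawl occurs with probability at most $\min(1,y_i/K_i)$. It earns at most $w_i\ell_i$. Using \eqref{eq:cost}, we obtain
\[
T\,\E[U^*-U]\ge-3w_1+\sum_{i\ge2}\Big[(1-\alpha)\frac{w_1y_i}{144}+\alpha w_i\ell_i\Big(1-\frac{y_i}{K_i}\Big)_+-\frac32\alpha g_i\Big].
\]
If $y_i\le K_i/2$, the middle term in the bracket is at least $2\alpha g_i$. Otherwise, the first term is at least $(1-\alpha)g_i/2304\ge2\alpha g_i$. Each bracket is thus at least $\alpha g_i/2=10^{-4}g_i$. Dividing by $T$ completes the proof.
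\end{proof}

\subsection{Arbitrary Crawlers}

The last result allows any adaptive schedule, including periodic crawls and probes at chosen lags.

\begin{theorem}\label{thm:lowA}
There are absolute constants $c,T_0>0$ with the following property. If $BT\ge T_0$, then for every admissible crawler there are change sets such that
\[
U^*-U\ge c\,w_2\,(BT)^{-2/3}.
\]
\end{theorem}

\begin{proof}
Assume $T\ge64$. Let $\delta=T^{-1/3}\le1/4$ and $\theta=1/2+\delta$, and let $a>0$ be a number to be chosen later. Pages $3,\dots,N$ change incessantly. For $j\in\{1,2\}$, an independent Poisson process of rate $w_j/a$ divides time into \emph{epochs}, and page $j$ changes at each epoch boundary. Independently, each epoch is either \emph{quiet}, with no further change, or changes incessantly. Under the law $P_h$, for $h\in\{1,2\}$, an epoch of page $h$ is quiet with probability $\theta$, and an epoch of the other page with probability $1-\theta=\theta-2\delta$.

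Let $V_j$ be the number of epochs of page $j$ that are crawled. Let $Y$ be the number of crawls of these two pages that fall in an epoch already crawled. Then $V_1+V_2+Y\le M$. The first crawl in an epoch always returns $1$. So the type of an epoch influences the crawler only from the second crawl of that epoch onwards.

At the first crawl of an epoch of page $j$, the remaining length of the epoch is exponential with mean $a/w_j$, and its type is independent of the past. This crawl therefore earns, in expectation, at most $a$ times the probability that the epoch is quiet. Later crawls in the same epoch earn nothing. Hence
\[
T\,\E_h[U]\le a\big(\theta\,\E_h[V_1+V_2]-2\delta\,\E_h[V_{3-h}]\big).
\]
On the other hand, giving the whole bandwidth to page $h$ shows that
\[
T\,\E_h[U^*]\ge\frac{\theta w_h(T-1)}{1+w_h/a}\ge a\theta T-a-\frac{a^2T}{w_2}.
\]
Define $Z_h=\theta\,(T-\E_h[V_1+V_2])+2\delta\,\E_h[V_{3-h}]$ and $Z=Z_1+Z_2$. The last two displays give
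\begin{equation}\label{eq:Z}
T\sum_{h=1}^2\E_h[U^*-U]\ge a\Big(Z-2-\frac{2aT}{w_2}\Big).
\end{equation}

It remains to bound $Z$ from below. By \eqref{eq:adm}, $T-\E_h[V_1+V_2]\ge\E_h[Y]\ge0$. Since $\theta\ge1/2\ge2\delta$, it follows that
\begin{equation}\label{eq:Z2}
Z\ge\tfrac12\E_1[Y]\qquad\text{and}\qquad Z\ge2\delta\big(T-\E_2[V_2]+\E_1[V_2]\big).
\end{equation}
Consider the record made up of the epoch boundaries, the random seed of the crawler, and the types of the epochs crawled twice, in the order in which they are revealed. This record determines $V_2$. Let $f_h$ be its density under $P_h$, and let $\kappa$ be the Kullback--Leibler divergence of $f_1$ from $f_2$. Only the revealed types contribute to $\kappa$. There are at most $Y$ of them, and each contributes at most $(2\delta)^2/(\theta(1-\theta))\le22\delta^2$. By the chain rule,
\[
\kappa\le22\delta^2\,\E_1[Y]\le44\delta^2Z .
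\]
The Cauchy--Schwarz inequality, the standard bound $\int(\sqrt{f_1}-\sqrt{f_2})^2\le\kappa$, and \eqref{eq:adm} now give
\[
\big|\E_2[V_2]-\E_1[V_2]\big|\le\sqrt\kappa\,\Big(2\int V_2^2\,(f_1+f_2)\Big)^{1/2}\le4T\sqrt\kappa .
\]
Let $c_0=1/2816$. If $Z\le c_0T^{2/3}$, then $\kappa\le1/64$, and \eqref{eq:Z2} yields $Z\ge\delta T=T^{2/3}$, a contradiction. Thus $Z>c_0T^{2/3}$.

Finally, take $a=c_0w_2T^{-1/3}/4$. Once $c_0T^{2/3}\ge8$, the right side of \eqref{eq:Z} is at least $c_0^2w_2T^{1/3}/16$. So, under one of the two laws, the average gap is at least $c_0^2w_2T^{-2/3}/32$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:concl}

The freshness of the best Poisson crawling rates can be approached with no change model and no timestamps: it is enough to respond to the pattern ``changed, then unchanged''. Among Poisson crawlers, timestamps can improve the worst-case regret by at most a factor of order $\sqrt{\log T}$. This gives a model-free counterpart to the empirical finding of \cite{APT20}. A clock matters once it is used to time the crawls, and it then lowers the optimal exponent from $1/2$ to $1/3$.

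Some questions remain. We have not closed the logarithmic gaps, and Theorems~\ref{thm:rest} and~\ref{thm:lowA} match in their dependence on $BT$ but not on $N$. Our benchmark is the best vector of constant Poisson rates, and we make no claim about regret against periodic schedules. It would also be useful to compete with rates that vary over time, and to find a form of step \eqref{eq:dec} that each page can carry out locally.

\end{document}
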